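# The Maximal Gain of Active Learning over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner chooses each query after seeing the earlier answers, whereas a passive learner commits to its queries in advance. Randomized active learners were recently shown to be polynomially more accurate even when the class is convex and symmetric and the queries and target are linear. Heinrich asked how large this gain can be. We determine its exponent for arbitrary linear query classes, including function values, with upper bounds that also allow Gaussian noise. Our method, *reference masking*, runs the active learner on a random superposition of synthetic inputs and reuses its queries on the true input. We prove that $5n$ passive queries match $n$ active queries up to a factor $O(n/\sqrt{\log n})$ in error, and that a factor $\Omega(n/\log n)$ can occur. For integration, the maximal gain is exactly of order $\sqrt n$, while the largest known gain was about $n^{1/4}$. For $L_p$ classes and $L_q$ losses with $1\le p\le2\le q<\infty$, it is $\Theta(n^{1/p-1/q})$. The exponents for general losses and for integration remain the same without symmetry.

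## 1 Introduction

Adaptive data collection is costly. Measurements cannot be taken in parallel, and every new unknown needs its own experiment. It is therefore useful to know how much accuracy adaptivity can buy.

We study this question in the following setting.

1. **Convex.** The unknown belongs to a known convex class, such as a kernel, Sobolev, or $\ell_1$ ball.
2. **Linear.** The target is a linear function of the unknown, such as its integral or the unknown itself. Error is measured in a norm.
3. **Restricted.** Queries come from a prescribed set of linear functionals. In supervised learning, these are the point evaluations.

For symmetric classes, it was long open whether adaptivity could improve a randomized method by more than a constant factor (Novak, 1996). Heinrich (2024a) showed that it can, and then raised the question of the largest possible gain (Heinrich, 2024b).

We show that two geometric quantities bound the gain, whatever the queries are. The first, $\tau_n$, measures how large a Gaussian sum of $n$ members of the class can be. The second, $\kappa_n$, measures how small a Gaussian sum of $n$ unit errors can be. For symmetric classes, the minimax errors satisfy
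$$
\mathcal E^{\rm pas}_{5n}\le C\,\frac{\tau_n}{\kappa_n}\,\mathcal E^{\rm act}_n. \tag{1}
$$

Our contributions are as follows.

1. We convert any active learner into a passive one that satisfies (1). The resulting estimator is a median of five linear estimators.
2. We extend the conversion to convex classes that are not symmetric.
3. We construct problems that attain every exponent in Table 1, including integration problems with gain $\Omega(\sqrt n)$.

**Table 1.** Order of the largest ratio $\mathcal E^{\rm pas}_{5n}/\mathcal E^{\rm act}_n$, for fixed $1\le p\le 2\le q<\infty$.

| Class | Loss | Upper bound | Lower bound |
|---|---|---|---|
| symmetric | any norm | $n/\sqrt{\log n}$ | $n/\log n$ |
| symmetric | scalar or Hilbert | $\sqrt n$ | $\sqrt n$ |
| $L_p$ ball | $L_q$ | $n^{1/p-1/q}$ | $n^{1/p-1/q}$ |
| Hilbert ball | any norm | $\sqrt{n/\log n}$ | $\sqrt{n/\log n}$ |
| convex | any norm | $n\log n$ | $n$ |
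| convex | scalar or Hilbert | $\sqrt n\log n$ | $\sqrt n$ |

### 1.1 Related work

**Classical equivalences do not cover randomized learners.** For deterministic methods on symmetric convex classes, adaptivity gains at most a factor of two (Bakhvalov, 1971; Gal and Micchelli, 1980). With a fixed number of queries, it gains nothing under a Gaussian prior (Traub et al., 1988). Neither fact bounds the gain of a randomized learner on its worst input. Worst-case analyses of random sampling (Chen et al., 2020; Aronow and Lopatto, 2026) treat designs that do not depend on the observed values.

**Known separations.** Adaptivity helps in sparse recovery (Indyk et al., 2011). Up to logarithms, Heinrich (2024a,b,c) obtained gains of $n^{1/8}$ for vector-valued means, $n^{1/2}$ for approximation, and $n^{1/4}$ for integration, all from function values. With unrestricted linear queries, gains of $n^{1/2}$ and $n$ are known, again up to logarithms (Kunsch et al., 2024; Kunsch and Wnuk, 2024). Without symmetry, integrating monotone functions already gives a gain of $\sqrt n$ (Novak, 1992). Our examples build on Heinrich's use of mixed norms and two-stage sampling.

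**General upper bounds need unrestricted queries.** The closest work is by Krieg, Novak and Ullrich (2025). When every linear functional can be queried, they bound the passive error by $O(n)$ times a geometric mean of active errors, or by $O(n^{3/2})$ times this mean without symmetry. Their passive methods are even deterministic, and they also treat uniform recovery from function values. Their comparison uses widths of the class, which do not capture general restrictions on queries: for integration, one unrestricted query solves the problem. We allow any query class and compare errors at each individual $n$. To our knowledge, these are the first upper bounds of that generality.

**Tools from earlier work.** Heinrich (1992) used truncated Gaussian inputs to prove lower bounds for randomized algorithms. We combine this idea with the leave-one-out identity for least squares (Allen, 1974), its use under exchangeability (Forster and Warmuth, 2002), and a sequential form of the Savage–Dickey density ratio (Dickey, 1971). We aggregate with the metric median of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

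### 1.2 Problem formulation

Let $F$ be a compact convex subset of a real normed space $X$. Let $S:X\to Y$ be a linear map into a separable normed space, and let $\Lambda$ be a nonempty set of linear functionals on $X$. We assume that $S$ and each $a\in\Lambda$ are continuous on $F$.

An *active learner* draws a seed $\omega$. At step $t=1,\dots,n$, it chooses $a_t\in\Lambda$ from $\omega$ and the earlier answers, and observes
$$u_t=a_t(x)+\sigma\xi_t .$$
Here $\sigma\ge0$ is known and the $\xi_t$ are independent standard normals. The learner outputs $\varphi(\omega,u)\in Y$. It is *passive* if its queries depend only on $\omega$. We write $\mathcal E_n^{\rm act}$ and $\mathcal E_n^{\rm pas}$ for the infimum of
$$\sup_{x\in F}\mathbb E\|Sx-\varphi(\omega,u)\|$$
over the two kinds of learners. Learners are defined on all answer sequences. Their outputs and the maps $(\omega,u,x)\mapsto a_t(x)$ are measurable.

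**Terminology and notation.** Translating $F$ changes neither error, so we assume $0\in F$. We exclude the trivial cases $F=\{0\}$ and $Y=\{0\}$. If $F=-F$, we call $F$ *symmetric* and let $\|\cdot\|_F$ be the norm on its span with unit ball $F$.

A *design* is a map $A=(a_1,\dots,a_n):X\to\mathbb R^n$. A *linear rule* $(A,T)$ outputs $T(Ax+\sigma\xi)$, where $T:\mathbb R^n\to Y$ is linear. We write $V^+$ for the pseudoinverse, $e_j$ for coordinate vectors, and $\ell=\lceil\log_2(2n)\rceil$. Constants $c,C>0$ are absolute and may change between lines.

For the upper bounds, fix $\varepsilon>\mathcal E_n^{\rm act}$ and an active learner with error at most $\varepsilon$.

**Roadmap.** Section 2 treats Gaussian inputs. Sections 3 and 4 pass to unseen inputs and then to worst-case inputs. Section 5 removes symmetry and states the main theorem. Section 6 gives consequences and lower bounds. Proofs are in the appendix.

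## 2 Warm-up: Gaussian inputs

Fix *references* $w_1,\dots,w_K\in\operatorname{span}F$ and *offsets* $L_1,\dots,L_K\ge0$. The offsets can be taken to be zero until Section 5. Let $\gamma=(g,\xi)$ be standard normal in $\mathbb R^{K+n}$, and define the *mask*
$$
\tilde x=\bar x+Z\gamma,\qquad \bar x=\sum_jL_jw_j,\qquad Z\gamma=\sum_jg_jw_j .
$$

**Definition 1 (Admissible mask).** A mask is admissible, with respect to a seminorm $N$ on $\mathbb R^{K+n}$, if $\mathbb EN(\gamma)\le1/32$ and $N(v)\le1$ implies $\bar x+Zv\in F$.

Simulate the active learner on $\tilde x$ with noise $\xi$. This costs no real queries. It produces a design $A$ and answers $u$ with
$$u-A\bar x=V\gamma,\qquad V=[\,Aw_1\ \cdots\ Aw_K\ \ \sigma I_n\,].$$
We associate the following quantities with the run:
$$
\begin{gathered}
H=V^+V,\qquad \hat\gamma=V^+(u-A\bar x),\qquad T=SZV^+,\\
r_j=Sw_j-TAw_j,\qquad \Delta=\mathbb E_{\gamma'}\|SZ(I-H)\gamma'\|,
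\end{gathered}\tag{2}
$$
where $\gamma'$ is an independent standard normal. Given the references and the seed, these are all functions of $u$.

The vector $\hat\gamma$ is the posterior mean of $\gamma$, and $\Delta$ measures the remaining uncertainty about $S\tilde x$. An accurate learner cannot leave much uncertainty.

**Proposition 1.** *For an admissible mask, $\mathbb E[\Delta\,\mathbf 1\{N(\hat\gamma)\le1/2\}]\le2\varepsilon$.*

Since $r_j=SZ(I-H)e_j$, this controls the errors of the linear rule $(A,T)$ on the references.

## 3 Introducing unseen inputs: Leave-one-out masking

We want to apply $(A,T)$ to an input that took no part in the simulation. Suppose that this input and the references are, up to scaling, independent draws from one prior. We can then view the input as a reference that was deleted from a larger mask.

The difficulty is that deleting a reference may change every later query. We therefore compare the distributions of the two runs. Let $h_i=H_{ii}$ be the *leverage* of reference $i$.

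**Proposition 2.** *Fix the references, the seed, and an index $i$. Let $P$ be the law of $u$, and let $P^\circ$ be its law when $(L_i+g_i)w_i$ is deleted from $\tilde x$. Every Borel set $G\subseteq\mathbb R^n$ containing $\{u:h_i>1/(2+2L_i^2)\}$ satisfies*
$$P^\circ(G)\le7P(G)^{5/6}.$$

Two observations explain how we use this bound.

**Leverage budget.** The leverages sum to at most $n$ on every run. If there are many more than $n$ references, most have small leverage, however the learner adapts. Proposition 2 then transfers their guarantees to the unseen input.

**Control variates.** The rule $T$ finds the least-norm combination of references and noise that reproduces the observed answers. It reports the target of that combination, which is known exactly. The references thus act as control variates for the unknown input.

## 4 Introducing worst-case guarantees: Multiscale references

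In this section, $F$ is symmetric.

**Definition 2 (Gaussian moduli).** For independent standard normals $g_j$, let
$$
\tau_n=\sup_{z_1,\dots,z_n\in F}\mathbb E\Big\|\sum_{j\le n}g_jz_j\Big\|_F,\qquad
\kappa_n=\inf_{\substack{y_1,\dots,y_n\in Y\\ \|y_j\|\ge1}}\mathbb E\Big\|\sum_{j\le n}g_jy_j\Big\| .
$$

To fit $O(n)$ references inside $F$, we scale them by about $1/\tau_n$. By Proposition 1, most of their residuals are then $O(\varepsilon/\kappa_n)$. Undoing the scaling gives the factor
$$\Gamma_n=\tau_n/\kappa_n .$$

One group of references controls only one failure probability. To bound expected error, we use blocks $b=1,\dots,B$. Block $b$ contains at most $k_b$ references $\lambda_bz$, with $z\in F$ and common offset $L_b$, where
$$
L_b=0,\qquad m_b=n,\qquad k_b=16^bm_b,\qquad \lambda_b=32^{-b-1}/\tau_n. \tag{3}
$$
We take $N(v)=\|Zv\|_F$. Larger blocks give smaller failure probabilities, and a minimax argument removes the prior.

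**Proposition 3.** *Let $t_b=C_1b^{3/2}2^{9b}\Gamma_n\varepsilon$ for a sufficiently large absolute constant $C_1$. For every $B$, there is a finitely supported distribution on linear rules with $n$ queries such that each rule has $\mathbb E_\xi\|\sigma T\xi\|\le8\varepsilon$ and*
$$
\Pr\big(\|Sx-TAx\|\ge2t_b\big)\le65\cdot2^{-10b/3}\qquad\text{for all }x\in F,\ b\le B .
$$

## 5 Introducing asymmetry: Offset references

A general convex class need not contain combinations with negative coefficients. We avoid them by using offsets. If $F$ is not symmetric, replace (3) with
$$
L_b^2=C_0b\ell,\qquad m_b=n(1+L_b^2),\qquad k_b=16^bm_b,\qquad \lambda_b=\frac{2^{-b}}{2k_bL_b}, \tag{4}
$$
where $C_0$ is a sufficiently large absolute integer. Take $N(g,\xi)=\max_j|g_j|/L_{b(j)}$, where $b(j)$ is the block of reference $j$. Proposition 3 then holds with
$$\Gamma_n=n\ell^{3/2}/\kappa_{n\ell}.$$
Appendix C proves both cases together.

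Our passive learner draws five rules from Proposition 3, queries their designs, and returns a clipped metric median of their estimates.

**Theorem 1.** *For every $F,S,\Lambda,\sigma$ as in Section 1.2 and every $n\ge1$,*
$$
\mathcal E_{5n}^{\rm pas}\le C\,\Gamma_n\,\mathcal E_n^{\rm act},\qquad
\Gamma_n=\begin{cases}\tau_n/\kappa_n&\text{if $F$ is symmetric},\\ n\ell^{3/2}/\kappa_{n\ell}&\text{otherwise}.\end{cases}
$$
*Moreover, let $\varepsilon>\mathcal E_n^{\rm act}$ and $\eta\in(0,1)$. There is a random linear rule with only $n$ queries whose error, on each $x\in F$, is at most $C\eta^{-3}\Gamma_n\varepsilon$ with probability at least $1-\eta$.*

## 6 Discussion

### 6.1 Evaluating the moduli

Call a norm an *$L_p$ norm* if it is the norm of a subspace of an $L_p$ space of real-valued or Hilbert-valued functions. Hilbert norms are $L_2$ norms.

**Corollary 1.** *We always have $\kappa_n\ge c\sqrt\ell$, and $\tau_n\le n$ for symmetric $F$. If $\|\cdot\|_F$ is an $L_p$ norm with $1\le p\le2$, then $\tau_n\le n^{1/p}$. If the loss is an $L_q$ norm with $2\le q<\infty$, then $\kappa_n\ge cn^{1/q}$. Hence all upper bounds in Table 1 hold.*

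For example, under $L_2$ loss, active regression over a compact convex class improves the convergence exponent by at most $1/2$. Over a compact kernel ball, it gains at most a constant factor against a passive learner with five times the budget, at every noise level.

### 6.2 Lower bounds

The separations persist when the passive learner receives any constant multiple of the active budget.

**Theorem 2.** *Let $R\ge1$ be an integer, $1\le p\le2\le q<\infty$, and $n\ge132Rq$. There are finite-dimensional noiseless problems with the following properties.*

*(a) The class is an $L_p$ ball, the loss is an $L_q$ norm, and*
$$\mathcal E^{\rm pas}_{Rn}\ge1/4,\qquad \mathcal E^{\rm act}_n\le C(Rq/n)^{1/p-1/q}.$$

*(b) The class is an $L_p$ ball, the queries are function values, the target is an integral, and*
$$\mathcal E^{\rm pas}_{Rn}\ge c_R,\qquad \mathcal E^{\rm act}_n\le C_R\,n^{1/2-1/p},$$
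*where $c_R,C_R>0$ depend only on $R$.*

*(c) The class is convex, $\mathcal E^{\rm pas}_{Rn}\ge1/4$, and $\mathcal E^{\rm act}_n\le CR/n$.*

Taking $q=\ell$ in (a) gives a gain of $\Omega((n/\log n)^{1/p})$. Together with (b) and (c), this proves the lower bounds in Table 1. Part (c) also shows that general convex classes admit a gain of strictly larger order than symmetric ones.

### 6.3 What remains open

Three rows of Table 1 are tight only up to logarithms. Our bound on expected error uses $5n$ passive queries. With exactly $n$ queries, we prove the bound at each fixed confidence level, but not in expectation. Compactness is used in the minimax step, and that step does not give an efficient algorithm.

## 7 Conclusion and future directions

For linear estimation over compact convex classes, the maximal gain from adaptivity has exponent $1$ for general losses and $1/2$ for scalar or Hilbert losses. Restricting the queries cannot increase these exponents. Natural next questions concern (i) the remaining logarithmic factors, (ii) expected error at equal budgets, (iii) efficient construction of the references, and (iv) non-Gaussian noise.

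# Appendix

## Organization of Appendix

Appendix A collects Gaussian and algebraic facts. Appendix B proves Propositions 1 and 2. Appendix C proves Proposition 3, Theorem 1, and Corollary 1. Appendix D proves Theorem 2.

## A Preliminary Lemmas

**Lemma 1 (Gaussian seminorms).** *Let $\gamma$ be standard normal and let $N$ be any seminorm.*

*(a) $\mathbb EN(Q\gamma)\le\mathbb EN(\gamma)$ for every orthogonal projector $Q$.*

*(b) $N(v)\le\sqrt{\pi/2}\,\|v\|_2\,\mathbb EN(\gamma)$ for every $v$.*

*(c) $\mathbb EN(\gamma)^2\le(1+\pi/2)(\mathbb EN(\gamma))^2$.*

*Proof.* Part (a) is Jensen's inequality, since $Q\gamma=\mathbb E[\gamma\mid Q\gamma]$. Part (b) is (a) for the projector onto $v$. Part (c) is the Gaussian Poincaré inequality $\operatorname{Var}N(\gamma)\le\operatorname{Lip}(N)^2$, with the Lipschitz constant from (b). ∎

In particular, dropping terms from a Gaussian sum cannot increase its expected norm. Hence $\kappa_n$ is nondecreasing.

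Now fix the references and the seed. Let $H_t$ project onto the span of the first $t$ rows of $V$. The matrix $H_t$ is determined by $u_{<t}$, and the vector $H_t\gamma$ is determined by $u_{\le t}$.

**Lemma 2 (Adaptive conditioning).** *Given $u_{\le t}$, the law of $\gamma$ is $\mathcal N(H_t\gamma,I-H_t)$. If the experiment instead fixes $\gamma_i$ to a constant, the conditional law is this Gaussian further conditioned on that value. In the original experiment, $\mathbb E\|\hat\gamma\|_2^2\le n$.*

*Proof.* Consider the law with density proportional to $e^{-\|v\|_2^2/2}$ on an affine subspace. Conditioning it on a linear functional gives the law of the same form on the resulting slice. Given $u_{<t}$, the next answer is a fixed affine functional of $\gamma$. The first two claims follow by induction, starting from the whole space or from the hyperplane that fixes $\gamma_i$.

Finally, $\hat\gamma=\sum_t(H_t-H_{t-1})\gamma$ is a sum of orthogonal vectors. Given the past, each is either zero or a standard normal multiple of a unit vector. ∎

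**Lemma 3 (Deleting a reference).** *Consider a run with reference $i$ deleted. Mark the quantities (2) of the smaller mask by $\circ$, keeping a zero $i$-th column in $V^\circ$. Compute the unmarked quantities for the full mask from the same $A$ and $u$. If $h_i\le1/(2+2L_i^2)$ and $|\hat\gamma_i|\le1$, then*
$$
r_i=(1-h_i)(Sw_i-T^\circ Aw_i),\qquad \|\hat\gamma-\hat\gamma^\circ\|_2\le\sqrt3 .
$$

*Proof.* Write $h=h_i$, $\mu=\hat\gamma_i$, $L=L_i$, and $d=(V^\circ)^+Aw_i$. Note that $d_i=0$.

For $v$ in the range of $V$, the vector $V^+v$ is the least-norm solution of $V\gamma=v$. Once its $i$-th coordinate $\alpha$ is fixed, its other coordinates form the least-norm solution of the remaining system. Thus
$$V^+v=\alpha e_i+(V^\circ)^+(v-\alpha Aw_i). \tag{5}$$

Taking $v=Aw_i=Ve_i$ gives $He_i=he_i+(1-h)d$. Therefore $(I-H)e_i=(1-h)(e_i-d)$, and applying $SZ$ proves the first claim. Since $\|He_i\|_2^2=h$, we also get
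$$\|d\|_2^2=\frac h{1-h}\le\frac1{1+L^2}.$$

Next take $v=u-A\bar x=(u-A\bar x^\circ)-LAw_i$ in (5). This gives $\hat\gamma-\hat\gamma^\circ=\mu e_i-(L+\mu)d$. Its squared norm is at most $\mu^2+(L+\mu)^2/(1+L^2)\le3$. ∎

## B Analysis of Reference Masking

### B.1 Proof of Proposition 1

Condition on $(\omega,u)$ with $N(\hat\gamma)\le1/2$. By Lemma 2, $\zeta=\gamma-\hat\gamma$ is a centered Gaussian with covariance $I-H$.

On $\{N(\zeta)\le1/2\}$, both vectors $\hat\gamma\pm\zeta$ have seminorm at most $1$. They give the same output $\varphi$, while their targets differ by $2SZ\zeta$. Symmetry of $\zeta$ and the triangle inequality give
$$
\mathbb E\big[\|S\tilde x-\varphi\|\mathbf 1\{N(\gamma)\le1\}\mid\omega,u\big]
\ge\mathbb E\big[\|SZ\zeta\|\mathbf 1\{N(\zeta)\le1/2\}\mid\omega,u\big].
$$
By Lemma 1(a) and Markov's inequality, $N(\zeta)>1/2$ has conditional probability at most $1/16$. By Cauchy–Schwarz and Lemma 1(c), the right side is at least
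$$\Delta-\sqrt{(1+\pi/2)/16}\,\Delta\ge\Delta/2 .$$

The input $\tilde x$ is independent of $(\omega,\xi)$ and lies in $F$ whenever $N(\gamma)\le1$. The expectation of the left side is therefore at most $\varepsilon$. ∎

### B.2 Proof of Proposition 2

Write $L=L_i$, $\theta=1/(2+2L^2)$, $h^{(t)}=(H_t)_{ii}$, and $\mu^{(t)}=(H_t\gamma)_i$. Deleting reference $i$ is the same as fixing $\gamma_i=-L$. Let $\phi_s$ denote the centered normal density with variance $s$.

**Likelihood ratio.** We claim that on $\{h^{(t)}<1\}$, the density of $u_{\le t}$ under $P^\circ$ with respect to $P$ is
$$
\mathcal L_t=\frac{\phi_{1-h^{(t)}}(L+\mu^{(t)})}{\phi_1(L)}. \tag{6}
$$
This holds at $t=0$. Condition on $u_{<t}$. If $H_t=H_{t-1}$, then $u_t$ is the same function of the past under both laws, and $\mathcal L_t=\mathcal L_{t-1}$.

Otherwise, write $H_t-H_{t-1}=f_tf_t^\top$. Observing $u_t$ is equivalent to observing $\zeta_t=\langle f_t,\gamma\rangle$. With $\beta_t=\langle f_t,e_i\rangle$,
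$$h^{(t)}=h^{(t-1)}+\beta_t^2,\qquad \mu^{(t)}=\mu^{(t-1)}+\beta_t\zeta_t .$$
By Lemma 2, under the original experiment and given the past,

- $\zeta_t$ is standard normal;
- $\gamma_i$ has law $\mathcal N(\mu^{(t-1)},1-h^{(t-1)})$;
- given also $\zeta_t$, it has law $\mathcal N(\mu^{(t)},1-h^{(t)})$.

Under $P^\circ$, the law of $\zeta_t$ is its conditional law given $\gamma_i=-L$. Bayes' formula for this nondegenerate Gaussian pair gives the one-step density ratio $\mathcal L_t/\mathcal L_{t-1}$. This proves (6).

**Stopping.** Let $t_*$ be the last $t\le n$ with $h^{(t)}\le\theta$. It is a stopping time, because $h^{(t+1)}$ is determined by $u_{\le t}$. Since $G$ contains $\{t_*<n\}$, membership in $G$ is determined at time $t_*$. Hence $P^\circ(G)=\mathbb E_P[\mathcal L_{t_*}\mathbf 1_G]$.

As $\theta\le1/2$, formula (6) gives $\mathcal L_{t_*}\le\sqrt2\exp(-L\mu^{(t_*)})$. For each real $s$, the process $\exp(s\mu^{(t)}-s^2h^{(t)}/2)$ is a $P$-martingale. Optional stopping with $s=-6L$ yields
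$$\mathbb E_P\mathcal L_{t_*}^6\le8e^{18L^2\theta}\le8e^9 .$$
By Hölder's inequality, $P^\circ(G)\le\sqrt2e^{3/2}P(G)^{5/6}\le7P(G)^{5/6}$. ∎

## C Analysis of the Passive Learner

**Lemma 4 (Admissibility).** *Under (3) or (4), every mask with at most $k_b$ references in each block $b$ is admissible.*

*Proof.* Under (3), $N(v)\le1$ means $Zv\in F$. Split block $b$ into $16^b$ groups of at most $n$ references. The triangle inequality gives
$$\mathbb EN(\gamma)\le\sum_b16^b\lambda_b\tau_n\le1/32 .$$

Under (4), $N(v)\le1$ makes $\bar x+Zv$ a nonnegative combination of points of $F$ with total weight at most $\sum_b2k_bL_b\lambda_b\le1$. It lies in $F$ because $0\in F$.

For a standard normal $g$ and $s\ge0$, we have $\mathbb E(|g|-s)_+\le e^{-s^2/2}$. Also $k_b\le2\cdot32^{b\ell}L_b^2$. Therefore
$$
\mathbb EN(\gamma)\le\frac1{64}+\sum_b\frac{k_b}{L_b}e^{-L_b^2/8192}
\le\frac1{64}+\sum_{j\ge1}2\cdot32^j\sqrt{C_0j}\,e^{-C_0j/8192}.
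$$
The last sum is at most $1/64$ for large $C_0$. ∎

**Lemma 5 (Guarantee under priors).** *For any Borel probability measures $\nu_1,\dots,\nu_B$ on $F$, there is a random linear rule that always satisfies $\mathbb E_\xi\|\sigma T\xi\|\le8\varepsilon$ and has the following property. For each $b$ and an independent $x\sim\nu_b$,*
$$\Pr(\|Sx-TAx\|\ge t_b)\le64\cdot2^{-10b/3}.$$

*Proof.* **Construction.** In each block $b$, use $k_b-1$ references $\lambda_bz$ with independent $z\sim\nu_b$. Run the active learner on this mask, and mark its quantities (2) by $\circ$. Accept the run if
$$N(\hat\gamma^\circ)\le1/4\quad\text{and}\quad\Delta^\circ\le8\varepsilon .$$

Since $\hat\gamma^\circ$ is a posterior mean, $\mathbb EN(\hat\gamma^\circ)\le1/32$. The first condition thus fails with probability at most $1/8$. By Proposition 1, the probability that the first holds and the second fails is at most $1/4$. Acceptance therefore has probability at least $1/2$. Our rule is $(A,T^\circ)$, conditioned on acceptance.

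For the noise bound, note that $SZ(I-H)(0,\xi)=-\sigma T\xi$ for any mask. Lemma 1(a) then gives $\mathbb E_\xi\|\sigma T^\circ\xi\|\le\Delta^\circ\le8\varepsilon$.

**Counting in the enlarged mask.** Fix $b$, and add $\lambda_bx$ to block $b$. This block now contains $k_b$ i.i.d. references. Unmarked quantities refer to the enlarged mask. Put
$$\theta=\frac1{2+2L_b^2}=\frac n{2m_b},\qquad s=\frac{16^b\varepsilon}{\kappa_{m_b}} .$$
For each $j$ in block $b$, define
$$
G_j=\{h_j>\theta\}\cup\{|\hat\gamma_j|>1\}\cup\{N(\hat\gamma)\le1/2,\ \|r_j\|\ge s\}.
$$
Run the learner on the enlarged mask. We bound the expected number of indices of each kind.

1. Since $\operatorname{tr}H\le n$, at most $n/\theta=2m_b$ indices have $h_j>\theta$.
2. By Lemma 2, the expected number with $|\hat\gamma_j|>1$ is at most $n\le m_b$.
3. If at least $m_b$ indices have $\|r_j\|\ge s$, then Lemma 1(a) gives $\Delta\ge s\kappa_{m_b}=16^b\varepsilon$. By Proposition 1, this occurs together with $N(\hat\gamma)\le1/2$ with probability at most $2\cdot16^{-b}$. The expected number of the third kind is thus at most $m_b+2\cdot16^{-b}k_b=3m_b$.

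By exchangeability, each $G_j$ has probability at most $6m_b/k_b=6\cdot16^{-b}$, averaged over the references, the seed, and $\gamma$.

**Transfer.** Let $i$ index the added reference. Apply Proposition 2 for fixed references and seed, and then average using the concavity of $z^{5/6}$. In the original run, $G_i$ has probability at most
$$7(6\cdot16^{-b})^{5/6}\le32\cdot2^{-10b/3}.$$

Suppose the original run is accepted and $G_i$ does not occur. Then Lemma 3 applies. With Lemma 1(b), it gives
$$N(\hat\gamma)\le\frac14+\frac{\sqrt{3\pi/2}}{32}\le\frac12 .$$
The definition of $G_i$ now forces $\|r_i\|<s$. Lemma 3 and $h_i\le1/2$ give
$$\|Sx-T^\circ Ax\|<2s/\lambda_b .$$

Under (3), $2s/\lambda_b=64\cdot2^{9b}\Gamma_n\varepsilon$. Under (4), we have $m_b\ge n\ell$, so
$$2s/\lambda_b=4\cdot2^{9b}m_bL_b\varepsilon/\kappa_{m_b}\le Cb^{3/2}2^{9b}\Gamma_n\varepsilon .$$
Both are at most $t_b$ for large $C_1$. Conditioning on acceptance at most doubles the failure probability. ∎

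### C.1 Proof of Proposition 3

Let $\Omega=F\times\{1,\dots,B\}$ and $\psi(z)=\min\{1,(z-1)_+\}$. To each linear rule with $\mathbb E_\xi\|\sigma T\xi\|\le8\varepsilon$, associate the continuous function
$$f_{A,T}(x,b)=2^{10b/3}\,\psi\big(\|Sx-TAx\|/t_b\big)$$
on the compact space $\Omega$.

Suppose the convex hull of these functions is disjoint from the open convex set $U=\{f\in C(\Omega):\max f<65\}$. By the Hahn–Banach and Riesz theorems, a nonzero finite signed measure $\nu$ separates them, with $U$ on the lower side. The measure is nonnegative because $U$ is closed under subtracting nonnegative functions. After normalizing $\nu$, every such rule satisfies $\int f_{A,T}\,d\nu\ge65$.

Apply Lemma 5 with $\nu_b$ equal to the conditional law of $x$ given $b$, chosen arbitrarily when $b$ has mass zero. Since $\psi(z)\le\mathbf 1\{z\ge1\}$, some rule has $\int f_{A,T}\,d\nu\le64$, a contradiction.

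Hence a finite mixture of the functions lies in $U$. The claim follows from $\psi(z)\ge\mathbf 1\{z\ge2\}$. ∎

### C.2 Proof of Theorem 1

Taking identical unit vectors in Definition 2 shows that $\kappa_m\le\sqrt{2m/\pi}$ and, for symmetric $F$, that $\tau_n\ge\sqrt{2n/\pi}$. Thus $\Gamma_n\ge1$ in both cases.

Let $\rho=\max_{x\in F}\|Sx\|$, and choose $B$ with $2t_B\ge\rho$. Draw five independent rules from Proposition 3 and compute their estimates. For each estimate, find the smallest closed ball centered there that contains at least three of the five. Select an estimate with the smallest radius. If its norm exceeds $2\rho$, replace it by zero.

If three estimates lie within $t$ of $Sx$, the selected radius is at most $2t$. The selected ball contains one of those three, so its center lies within $3t$ of $Sx$. The final replacement cannot increase the error, and it bounds the error by $3\rho$.

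Let $W$ be the median of the five numbers $\|Sx-T_jA_jx\|$. The error is therefore at most
$$3\min\{\rho,W\}+3\sum_{j=1}^5\|\sigma T_j\xi^{(j)}\| .$$
The second term has expectation at most $120\varepsilon$. The event $W\ge2t_b$ requires three of the five rules to fail, so
$$\Pr(W\ge2t_b)\le10\cdot65^3\,2^{-10b}.$$
Consequently,
$$
\mathbb E\min\{\rho,W\}\le2t_1+\sum_{b=1}^{B-1}2t_{b+1}\Pr(W\ge2t_b)
\le C\Gamma_n\varepsilon\Big(1+\sum_{b\ge1}(b+1)^{3/2}2^{-b}\Big).
$$
This holds for every $x\in F$. Letting $\varepsilon\downarrow\mathcal E_n^{\rm act}$ proves the first claim.

For the second, take the least $b$ with $65\cdot2^{-10b/3}\le\eta/2$, and draw one rule from Proposition 3 with $B=b$. Then $t_b\le C\eta^{-3}\Gamma_n\varepsilon$, since $b^{3/2}2^{9b}\le C2^{10b}$. By Markov's inequality, the noise term exceeds $16\varepsilon/\eta$ with probability at most $\eta/2$. ∎

### C.3 Proof of Corollary 1

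The triangle inequality gives $\tau_n\le n$. If all $\|y_j\|\ge1$, conditioning on the values $|g_j|$ and averaging over their signs gives
$$\mathbb E\Big\|\sum_jg_jy_j\Big\|\ge\mathbb E\max_j|g_j|\ge c\sqrt\ell .$$

Write $|\cdot|$ for the pointwise Hilbert norm. For $p\le2$ and $z_j\in F$, Jensen's inequality gives
$$
\mathbb E\Big\|\sum_jg_jz_j\Big\|_p^p\le\int\Big(\sum_j|z_j|^2\Big)^{p/2}\le\sum_j\|z_j\|_p^p\le n .
$$
For $q\ge2$, Jensen's inequality and Lemma 1(c) give
$$
\mathbb E\Big\|\sum_jg_jy_j\Big\|_q\ge\Big\|\,\mathbb E\Big|\sum_jg_jy_j\Big|\,\Big\|_q
\ge c\Big\|\Big(\sum_j|y_j|^2\Big)^{1/2}\Big\|_q\ge cn^{1/q}.
$$
Substituting these bounds into Theorem 1 gives the upper bounds in Table 1. ∎

## D Proof of Theorem 2

In each construction, the input has $M$ rows $x_1,\dots,x_M$ in a Euclidean space, and each query reads one row. Write $w_i=\|x_i\|$.

All three passive lower bounds use the same prior. Choose a uniformly random row, put a uniformly random unit vector $v$ there, and set the other rows to zero.

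For any fixed design with $Rn$ queries, at least half of the rows receive at most $2Rn/M$ queries. For such a row $i$, let $Q$ be an orthogonal projector whose range is annihilated by those queries. Then $v$ and $v-2Qv$ have the same law and give the same answers. Conditional on this row, every estimator has expected error at least
$$\mathbb E\|S_iQv\|, \tag{7}$$
where $S_i$ is the restriction of $S$ to row $i$. Averaging over seeds extends the resulting bounds to randomized passive learners.

### D.1 Part (a)

Set
$$J=\lceil q/2\rceil,\qquad M=\lfloor n/(8J)\rfloor,\qquad D=64RJ,\qquad k=\lfloor n/(2D)\rfloor .$$
Rows lie in $\mathbb R^D$, and $F=\{x:\sum_iw_i^p\le1\}$. The target is $x$ itself, with norm $(\sum_iw_i^q)^{1/q}$. Any linear functional of one row may be queried.

**Passive learners.** Since $2Rn/M\le D/2$, we can choose $Q$ of rank at least $D/2$. Then (7) is at least $\mathbb E\|Qv\|^2\ge1/2$. Thus $\mathcal E_{Rn}^{\rm pas}\ge1/4$.

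**Active learner.** Query each row with $4J$ independent standard Gaussian vectors, and let $s_i$ be the root mean square of the answers. Then $s_i=w_i\zeta_i$, where $4J\zeta_i^2\sim\chi^2_{4J}$. Read the $k$ rows with largest $s_i$ in full, and estimate the others by zero. This uses $4JM+kD\le n$ queries.

Every unread row has $s_i^p\le k^{-1}\sum_js_j^p$, and $w_i^q=w_i^p\zeta_i^{p-q}s_i^{q-p}$. The error is therefore at most
$$
\Big(k^{-1}\sum_iw_i^p\zeta_i^p\Big)^{1/p-1/q}\Big(\sum_iw_i^p\zeta_i^{p-q}\Big)^{1/q}.
$$
This expression is jointly concave in the two sums, because its exponents are nonnegative and total $1/p\le1$. Moreover, $\mathbb E\zeta_i^p\le1$ and
$$\mathbb E\zeta_i^{-2J}=\frac{(4J)^J}{(4J-2)(4J-4)\cdots(2J)}\le2^J .$$
Since $0\le q-p\le2J$, we get $\mathbb E\zeta_i^{p-q}\le2^{q/2}$. By Jensen's inequality, the expected error is at most $\sqrt2\,k^{1/q-1/p}$. Finally, $k\ge n/(256Rq)$. ∎

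### D.2 Part (b)

Set
$$M=\lfloor n/8\rfloor,\qquad D=32R+1,\qquad k=\lfloor n/(4D)\rfloor .$$
Rows are symmetric $D\times D$ matrices with the Frobenius norm, and $F=\{x:\sum_iw_i^p\le1\}$. Identify $x$ with the function
$$(i,z)\mapsto z^\top x_iz\qquad\text{on }\{1,\dots,M\}\times[-1,1]^D .$$
Queries are values of this function. Give each cube the uniform measure of total mass $3$. The integral is then $Sx=\sum_i\alpha_i$, where $\alpha_i=\operatorname{tr}x_i$.

**Passive learners.** Since $2Rn/M<D$, some unit vector $z$ is orthogonal to all points queried in the row. Let $Q$ project onto the matrix $zz^\top$, which has norm and trace equal to one. Then (7) equals
$$\mathbb E|\langle v,zz^\top\rangle|\ge\mathbb E\langle v,zz^\top\rangle^2\ge D^{-2}.$$
Thus $\mathcal E_{Rn}^{\rm pas}\ge1/(2D^2)$.

**Active learner.** Query four uniformly random points in each cube, and let $s_i$ be the largest absolute answer. Let $I$ contain the $k$ rows with largest $s_i$. Also draw independent uniform rows $i_1,\dots,i_k$. Each trace $\alpha_i$ can be read with the $D$ queries $e_1,\dots,e_D$. Output
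$$\sum_{i\in I}\alpha_i+\frac Mk\sum_{j=1}^k\alpha_{i_j}\mathbf 1\{i_j\notin I\}.$$
This uses $4M+2kD\le n$ queries. Given $I$, the estimate is unbiased, with variance at most
$$\frac Mk\sum_{i\notin I}\alpha_i^2\le D\sum_{i\notin I}\alpha_i^2 .$$

Because $s_i\le Dw_i$, every $i\notin I$ has $s_i\le\theta:=Dk^{-1/p}$.

Suppose $\alpha_i\ne0$. Some diagonal entry $a$ of $x_i$ has $|a|\ge|\alpha_i|/D$. As a function of the corresponding coordinate, $z^\top x_iz$ is a quadratic with leading coefficient $a$. Its absolute value can be at most $\theta$ only within distance $\sqrt{\theta/|a|}$ of one of its two complex roots. One random query thus has absolute value at most $\theta$ with probability at most $2\sqrt{D\theta/|\alpha_i|}$. With four independent queries,
$$\Pr(i\notin I)\le\Pr(s_i\le\theta)\le(4D\theta/\alpha_i)^2 .$$

Using $|\alpha_i|\le\sqrt D\,w_i$, we obtain
$$
\mathbb E\sum_{i\notin I}\alpha_i^2\le\sum_i\min\{\alpha_i^2,(4D\theta)^2\}
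\le(4D\theta)^{2-p}\sum_i|\alpha_i|^p\le C_R\,k^{1-2/p}.
$$
Since $k\ge n/(8D)$, taking square roots proves the claim. ∎

### D.3 Part (c)

Set $M=\lfloor n/2\rfloor$, $D=16R$, and $k=\lfloor n/(2D)\rfloor$. Attach a scalar $\beta_i$ to each row $x_i\in\mathbb R^D$, and let
$$F=\Big\{(x,\beta):\|x_i\|\le\beta_i\text{ for all }i,\ \sum_i\beta_i\le1\Big\}.$$
A query returns either one $\beta_i$ or a linear functional of one $x_i$. The target is $x$, with norm $\max_i\|x_i\|$.

For passive learners, use the prior above with $\beta_i=\|x_i\|$. Since $2Rn/M\le D/2$, the argument of part (a) gives error at least $1/4$.

The active learner reads every $\beta_i$ and then reads the $k$ rows with largest $\beta_i$ in full. This uses $M+kD\le n$ queries. Every other row has norm at most $1/k\le64R/n$, so estimating those rows by zero proves the claim. ∎
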